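# Memoryless Interactive Fusion: Equivalent Tandem Networks and Performance Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors with conditionally independent observations test a binary hypothesis in $N$ alternating steps. Each output depends only on the sensor's own observation and the last message it received. This paper determines what such memoryless interaction achieves at a fixed sample size. With one-bit messages, its optimal receiver operating characteristic is exactly that of a one-way tandem network with an $N$-level message, for all distributions. With $q$-ary messages, the corresponding number of levels is $M=1+(q-1)+\dots+(q-1)^{N-1}$. The process can always match the $M$-level tandem and can never reduce its error probability by more than half. For continuous posterior densities, the two approach centralized performance at the same rate, including the leading constant. Exact equivalence can fail once a single message is ternary. Finally, adding one letter to each message alphabet fully compensates for the lack of memory.

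## I. Introduction

In a two-sensor tandem network, a sensor Y sends a quantized version of its observation $y$ to a fusion center X, which combines it with its own observation $x$. Under conditional independence, likelihood ratio quantizers are optimal [4]. Zhu, Akofor and Chen [2] and Akofor and Chen [1] allowed X to send a bit first. They derived coupled optimality conditions for this XYX process and showed by example that it can outperform the one-way YX process.

Akofor and Chen also introduced *memoryless interactive fusion* (MIF) [1, Sec. V-A]; see also [3]. The sensors act alternately, with X last, and produce

$$u_1=\Gamma_1(z_1),\qquad u_k=\Gamma_k(z_k,u_{k-1}),\quad k=2,\dots,N,$$

where $z_k\in\{x,y\}$ is the observation of the acting sensor and $u_N\in\{0,1\}$ is the final decision. They showed that the extra steps do not increase the Kullback-Leibler (KL) distance available at X. That distance describes sample-by-sample processing of a long record. It does not determine the quality of the decision $u_N$ itself. We therefore ask:

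1. What is the best fixed sample size performance of $N$ steps of one-bit MIF?
2. How does the answer depend on the message alphabets, and what does the lack of memory cost?

Let $u_k$ take $q_k\ge2$ values for $k<N$, and define

$$M_1=1,\qquad M_{k+1}=1+(q_k-1)M_k,\qquad M=M_N. \tag{1}$$

We answer both questions by comparing MIF with the one-way tandem whose message has $M$ levels. For one-bit messages, $M=N$ and the two systems are exactly equivalent. For arbitrary alphabets, their minimum error probabilities satisfy

$$\max\{R_M-R_c,\ R_{7M-6}\}\le R_{\rm MIF}\le R_M ,$$

where $R_c$ is the centralized error probability. For continuous posterior densities, $R_{\rm MIF}-R_c=(C+o(1))/M^2$ with an explicit $C$. In Gaussian noise, the gap thus has order $N^{-2}$ with binary messages and $4^{-N}$ with ternary ones.

Besides [1]–[3], the closest work concerns auctions. The excess error probability in (3) below has the form of the welfare loss in a two-bidder auction. Blumrosen, Nisan and Segal [5] proved that threshold strategies are optimal for $k$ simultaneous bids, with loss $O(k^{-2})$. They also showed that sequential bidding saves only a constant factor in the number of bits. Kos [6] studied adaptive binary questions in the same setting. These models retain the transcript, and applying their simulation argument to one-bit MIF gives a number of levels exponential in $N$. Memoryless protocols appear in communication complexity [7], [8], where the cost is the message length needed for exact computation with unrestricted rounds. Our converse for general alphabets adapts the rank method of Mehlhorn and Schmidt [9] to tests that make errors.

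Section II develops the basic tools. Section III treats the fixed sample size test, and Section IV treats large samples and many steps. Section V considers memory and additional sensors, and Section VI concludes.

**Notation:** $P_i$, $p_i$ and $E_i$ denote probability, density and expectation under $H_i$, with $p_i(x,y)=p_i(x)p_i(y)$. We write $1[\cdot]$ for an indicator. Each observation includes a private uniform variable independent of everything else, so deterministic rules include randomized ones. This convention changes no minimum error probability, and our optimal rules use it only to break likelihood ratio ties.

## II. Staircase Tests and Rank

A test is a function $f(x,y)\in[0,1]$, the probability of accepting $H_1$. One test *dominates* another if it has the same false alarm probability and at least the same detection probability.

Let $\mu$ be the sum of the two laws of $y$, and let $b(y)=p_1(y)/(p_0(y)+p_1(y))$. Ranking observations by $b$, with ties broken by the private variable, gives a statistic $t(y)$ that is uniform on $[0,1]$ under $\mu/2$. Almost everywhere, $b$ is a nondecreasing function $b(t)$ of this statistic.

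We use the Neyman-Pearson (NP) lemma in the following form. On any set $B$, a test based on $y$ can be replaced by some $1[t(y)>\theta]$ with the same $P_0$-integral and no smaller $P_1$-integral. It can also be replaced by some $1[t(y)\le\theta]$ with the same $P_0$-integral and no larger $P_1$-integral. The analogous statements hold for $x$.

An *$m$-level staircase* is a test $1[t(y)>\vartheta(x)]$, where $\vartheta$ takes values in $T\cup\{0,1\}$ for a set $T$ of at most $m-1$ points. An $m$-level tandem can implement it. The following converse is standard (cf. [4], [5]).

**Lemma II.1.** *Every $m$-level tandem is dominated by an $m$-level staircase. The same holds when the probabilities are restricted to a rectangle $\{x\in A,\ y\in B\}$.*

*Proof.* Order the messages by likelihood ratio. Replace the fusion rule by an NP test of the same size, breaking ties with the private variable of X. For each $x$, this test accepts an upper set of messages. There are at most $m-1$ nontrivial upper sets. Each defines a test based on $y$, which we replace by a threshold test using the NP lemma. ∎

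We say that $f$ has *rank at most $m$* if

$$f(x,y)=\sum_{i=1}^m c_i(x)\chi_i(y),\qquad \chi_1\equiv1, \tag{2}$$

with bounded measurable $c_i$ and $\chi_i$. The constant function always counts as one of the $m$ terms.

**Proposition II.1.** *With $M$ as in (1),*

*(a) MIF can implement every $M$-level staircase;*

*(b) every MIF test has rank at most $M$.*

*Proof.* (a) Let $s\in\{0,\dots,M-1\}$ count the thresholds below $t(y)$. Up to a null set, a staircase equals $1[r+s\ge M]$ for an integer $r\in\{0,\dots,M\}$ known to X.

We show by induction that if the sensor acting at step $k$ holds $r\in\{0,\dots,M_k\}$ and the other holds $s\in\{0,\dots,M_k-1\}$, then the former can evaluate $1[r+s\ge M_k]$ at that step. For $k=1$ this is immediate, since $s=0$.

For step $k+1$, put $m=M_k$ and $q=q_k$. If $r\in\{0,M_{k+1}\}$, its holder knows the answer and may act arbitrarily in earlier steps. Otherwise the sensors write

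$$r-1=mi+s',\qquad s=mj+r',$$

with $0\le i,j\le q-2$, $0\le s'\le m-1$ and $0\le r'\le m$. They use the first $k$ steps on the pair $(r',s')$, and the message at step $k$ is

$$u_k=j+1[r'+s'\ge m]\in\{0,\dots,q-1\}.$$

Since $0\le r'+s'<2m$, we have $r+s\ge M_{k+1}$ if and only if $i+u_k\ge q-1$. This is the carry rule of ordinary addition. All digits are functions of the local observations, so no memory is needed.

(b) We show by induction that the indicators $g_{k,u}=1[u_k=u]$ have expansions

$$g_{k,u}=\sum_{i=1}^{M_k}c_{u,i}(z_k)\chi_i ,$$

where $\chi_1=1$ and the $\chi_i$ are functions of the other observation, common to all $u$. This is clear for $k=1$. Put $d_{u,v}=1[\Gamma_{k+1}(z_{k+1},u)=v]$. Since $\sum_u g_{k,u}=1$,

$$g_{k+1,v}=d_{0,v}+\sum_{u=1}^{q_k-1}(d_{u,v}-d_{0,v})\,g_{k,u}.$$

As a function of $z_k$, the right side is a combination of $1$ and the $(q_k-1)M_k$ functions $c_{u,i}$ with $u\ge1$. ∎

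The next lemma shows that a test of low rank cannot approximate many different threshold tests.

**Lemma II.2.** *Let $I_1,\dots,I_m\subset[0,1]$ be disjoint open intervals, and let $\theta_j\in I_j$. Let $\omega_j\ge0$ be integrable functions on $[0,1]$ with $\omega_k\le\omega_j$ on $I_k$ for all $j,k$. For bounded measurable $\phi_j$, put*

$$e_j=\int_0^1\omega_j(t)\,\big|\phi_j(t)-1[t>\theta_j]\big|\,dt.$$

*Suppose that, for every $j$, the integral of $\omega_j$ over each of the two parts into which $\theta_j$ divides $I_j$ exceeds $e_j$. Then $1,\phi_1,\dots,\phi_m$ are linearly independent.*

*Proof.* Shrink $I_j$ until its two parts have a common integral $c_j>e_j$. Let $\psi_k(t)=\omega_k(t)\operatorname{sgn}(t-\theta_k)1[t\in I_k]$. Then $\int\psi_k=0$ and $\int\psi_k(t)1[t>\theta_j]\,dt=c_j\delta_{jk}$. The matrix $D_{jk}=\int\phi_j\psi_k$ therefore satisfies

$$\sum_k|D_{jk}-c_j\delta_{jk}|\le\sum_k\int_{I_k}\omega_k\,\big|\phi_j-1[t>\theta_j]\big|\,dt\le e_j<c_j .$$

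Thus $D$ is strictly diagonally dominant, and hence nonsingular. Integrating a relation $\gamma_0+\sum_j\gamma_j\phi_j=0$ against each $\psi_k$ shows that all its coefficients vanish. ∎

**Remarks.**

1) We also use the classical piercing property of intervals: *if a family of compact subintervals of $[0,1]$ has no $m$ pairwise disjoint members, then some set of at most $m-1$ points meets every member.* To see this, choose the infimum of the right endpoints. The members missing this point lie strictly to its right. They include no $m-1$ disjoint intervals, since a further disjoint member could be added on the left. Induction finishes the argument.

2) Fix priors $\pi_0,\pi_1>0$, and let $R(f)$ be the error probability of $f$. Write $R_c$, $R_m$ and $R_{\rm MIF}$ for its infimum over all tests, $m$-level tandems and MIF processes, respectively. The infimum $R_m$ is attained, because the best staircase risk is continuous in the thresholds. Let $\nu$ be the unconditional law of $x$ and let $a(x)=P(H_0\mid x)$. Then

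$$R(f)=\iint\big[a(1-b)f+(1-a)b(1-f)\big]\,d\mu\,d\nu .$$

Hence the centralized test is $f_c=1[b>a]$, and

$$R(f)-R_c=\iint|b-a|\,|f-f_c|\,d\mu\,d\nu. \tag{3}$$

Replacing each $\chi_i$ in (2) by its conditional expectation under $\mu/2$, given $t$ or given $b$, preserves both the rank bound and $R(f)$. In lower bounds we may therefore regard $f$ as a function of $(x,t)$ or of $(x,b)$.

## III. The Fixed Sample Size Test

### A. One-bit messages

**Theorem III.1.** *Every $N$-step MIF process with one-bit messages is dominated by an $N$-level tandem, and conversely. The two systems therefore have the same optimal detection probability at every false alarm level, and $R_{\rm MIF}=R_N$ for all priors.*

A sensor may invert the incoming bit depending on its observation, so a MIF test need not be monotone. We handle inversions by allowing signed weights.

Let $\sigma(x),\tau(y)\in\{0,\pm1\}$. For $F(x,y)\in\{\pm1\}$, put $J_i(F)=E_i[\sigma\tau F]$. Say that $G$ *improves* $F$ if $J_0(G)=J_0(F)$ and $J_1(G)\ge J_1(F)$. Say that $F$ has *$m$ row types* if

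$$F(x,y)=\alpha(x)\,\beta_{c(x)}(y),\qquad c(x)\in\{1,\dots,m\},$$

with $\pm1$-valued $\alpha,\beta_1,\dots,\beta_m$. Column types are defined by exchanging $x$ and $y$.

**Lemma III.1.** *For any such weights, a function with $m$ row types is improved by one with $m$ column types, and vice versa.*

*Proof.* By conditional independence,

$$J_i(F)=\sum_c\Xi_{i,c}\,E_i[\tau\beta_c],\qquad \Xi_{i,c}=E_i\big[\sigma\alpha\,1[c(x)=c]\big].$$

Write $\tau=|\tau|\epsilon$ with $\epsilon(y)=\pm1$, and take $\operatorname{sgn}(0)=-1$. Apply the NP lemma on $\{\tau\ne0\}$ to $(1+\epsilon\beta_c)/2$. It replaces $\beta_c$ by a function $\pm\epsilon(y)\operatorname{sgn}(t(y)-\theta_c)$, preserving $E_0[\tau\beta_c]$ without decreasing $\Xi_{1,c}E_1[\tau\beta_c]$. The result is an improvement

$$G(x,y)=\alpha'(x)\,\epsilon(y)\operatorname{sgn}\big(t(y)-\theta_{c(x)}\big).$$

The $m$ thresholds cut $[0,1]$ into at most $m+1$ intervals. Within each interval, the column $G(\cdot,y)$ is fixed up to sign. The columns below all thresholds and those above all thresholds also agree up to sign. Hence $m$ column types suffice. The reverse statement is symmetric. ∎

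*Proof of Theorem III.1.* Lemma II.1 and Proposition II.1(a) show that MIF dominates every $N$-level tandem.

For the other direction, put $F_k=2u_k-1$. We claim that, for all weights, $F_k$ is improved by a function with $k$ types, one of them constant. These are row types if X acts at step $k$ and column types otherwise. For $k=1$, $F_1$ itself qualifies.

Suppose X acts at step $k$; the other case is symmetric. A map from one bit to one bit is constant or bijective. Hence there are a set $A$ and a sign function $\alpha$ such that

$$F_k(x,y)=\begin{cases}\alpha(x),&x\in A,\\ \alpha(x)F_{k-1}(x,y),&x\notin A.\end{cases}$$

Use the weights $\sigma\alpha1[x\notin A]$ and $\tau$. By induction, $F_{k-1}$ is improved by a function with $k-1$ column types. By Lemma III.1, it is also improved by some $G$ with $k-1$ row types. The function equal to $\alpha$ on $A$ and to $\alpha G$ elsewhere then improves $F_k$ for the weights $\sigma,\tau$. This proves the claim.

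Take $k=N$ and $\sigma=\tau=1$. Leave the constant type unchanged, and replace the other $N-1$ types by threshold functions as in Lemma III.1. The resulting test depends on $y$ only through the position of $t(y)$ among $N-1$ thresholds. It is therefore an $N$-level tandem. ∎

**Remarks.**

3) For $N=3$, the theorem says that the XYX process of [1], [2] is equivalent to a YX process with a ternary message. The initial bit from the fusion center is worth exactly one extra quantization level.

4) With $q_k=2$, the construction in Proposition II.1 has a simple form. The first sensor makes a threshold decision. At every later step, the acting sensor outputs $0$ if its likelihood ratio is small, outputs $1$ if it is large, and otherwise repeats the incoming bit. Rules of this form are globally optimal.

### B. Arbitrary message alphabets

**Theorem III.2.** *For all distributions and priors, every test of rank at most $M$ satisfies $R(f)\ge R_M-R_c$ and $R(f)\ge R_{7M-6}$. Consequently,*

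$$\max\{R_M-R_c,\ R_{7M-6}\}\le R_{\rm MIF}\le R_M\le 2R_{\rm MIF}. \tag{4}$$

*Proof.* The bounds in (4) follow from the first assertion, Proposition II.1 and $R_c\le R_{\rm MIF}$.

Let $f=f(x,t)$ have rank at most $M$. Let $\theta(x)$ be the length of $\{t:b(t)\le a(x)\}$, so that $f_c=1[t>\theta(x)]$ almost everywhere. For a bounded weight $\omega(x,t)\ge|b(t)-a(x)|$, define

$$e(x)=\int_0^1\omega\,|f-f_c|\,dt,\qquad \mathcal J_x=\Big\{s\in[0,1]:\Big|\int_{\theta(x)}^s\omega(x,t)\,dt\Big|\le e(x)\Big\}.$$

Each $\mathcal J_x$ is a compact interval containing $\theta(x)$. Call it *interior* if it contains neither $0$ nor $1$.

Suppose no $m$ interior intervals are pairwise disjoint. By Remark 1, a set $T$ of at most $m-1$ points meets all of them. Choosing for each $x$ the least threshold in $\mathcal J_x\cap(T\cup\{0,1\})$ gives an $m$-level staircase. By (3),

$$R_m-R_c\le2\int e\,d\nu. \tag{5}$$

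For the first bound, take $\omega=\max\{a(1-b),(1-a)b\}$. Considering the cases $f_c=0$ and $f_c=1$ shows that

$$\omega|f-f_c|\le a(1-b)f+(1-a)b(1-f).$$

The right side of (5) is thus at most $R(f)$. It remains to show that we may take $m=M$.

Suppose $\mathcal J_{x_1},\dots,\mathcal J_{x_M}$ are disjoint interior intervals, listed from left to right. Enlarge them to disjoint open intervals $I_j\subset(0,1)$. Each side of $\theta(x_j)$ in $I_j$ then has $\omega(x_j,\cdot)$-integral greater than $e(x_j)$.

Put $a_j=a(x_j)$. Since $\theta$ is nondecreasing in $a$, the $a_j$ increase strictly. They lie in $(0,1)$, because $a(x)=0$ gives $0\in\mathcal J_x$ and $a(x)=1$ gives $1\in\mathcal J_x$. Moreover,

$$\frac{\omega(x_{j+1},t)}{\omega(x_j,t)}=\begin{cases}a_{j+1}/a_j,&b\le a_j,\\[2pt] \dfrac{a_{j+1}(1-b)}{(1-a_j)b},&a_j\le b\le a_{j+1},\\[6pt] (1-a_{j+1})/(1-a_j),&b\ge a_{j+1},\end{cases}$$

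which is nonincreasing in $t$. Choose constants $\gamma_j>0$ so that the functions $\omega_j=\gamma_j\omega(x_j,\cdot)$ and $\omega_{j+1}$ agree at a point between $I_j$ and $I_{j+1}$. On $I_k$ we then have

$$\omega_1\ge\dots\ge\omega_k\le\dots\le\omega_M .$$

By Lemma II.2, the $M+1$ functions $1,f(x_1,\cdot),\dots,f(x_M,\cdot)$ are linearly independent. This contradicts (2).

The second bound follows from (5) with $\omega=|b-a|$, as shown in Appendix A. ∎

Unlike Theorem III.1, this result cannot be made an equality.

**Proposition III.1.** *Let $N=4$ and $(q_1,q_2,q_3)=(2,2,3)$, so that $M=7$. For every $\varepsilon>0$, there are priors and finitely supported distributions with*

$$R_{\rm MIF}-R_c<\varepsilon\,(R_7-R_c).$$

*Proof.* See Appendix B. ∎

## IV. Asymptotic Performance

Despite Proposition III.1, the equivalence with an $M$-level tandem holds for all alphabets in two limits.

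### A. Large samples

Let each sensor hold $n$ samples, and let one $N$-step process be run on the entire record. This differs from the sample-by-sample processing in [1].

**Corollary IV.1.** *MIF and the $M$-level tandem have the same optimal Bayesian error exponent and the same achievable pairs of false alarm and miss exponents.*

*Proof.* The first statement follows from (4), which holds for every $n$. For the second, suppose a MIF process has error probabilities at most $\alpha,\beta>0$. Take $\pi_0=\beta/(\alpha+\beta)$. By (4), some $M$-level tandem has error probabilities $\alpha',\beta'$ with $\beta\alpha'+\alpha\beta'\le4\alpha\beta$. Thus $\alpha'\le4\alpha$ and $\beta'\le4\beta$. The reverse inclusion follows from Lemma II.1 and Proposition II.1(a). ∎

### B. Many steps

We use Zador's theorem in one dimension [10, Thm. 6.2]. For bounded measurable $h\ge0$ on $[0,1]$,

$$\lim_{m\to\infty}m^2\inf_{|T|\le m}\int_0^1\operatorname{dist}(a,T)^2h(a)\,da=\frac1{12}\Big(\int_0^1h^{1/3}\Big)^3. \tag{6}$$

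Fine quantization arguments of this kind are familiar in one-way detection [11]. The new part of the next theorem is the matching lower bound for interactive processes.

**Theorem IV.1.** *Suppose that $a$ under $\nu$ and $b$ under $\mu$ have densities $g_X$ and $g_Y$, of total mass $1$ and $2$, that are continuous on $[0,1]$. Put*

$$C=\frac1{24}\Big(\int_0^1(g_Xg_Y)^{1/3}\Big)^3 .$$

*Along any sequence of step numbers and alphabets with $M\to\infty$,*

$$M^2(R_{\rm MIF}-R_c)\to C,\qquad M^2(R_M-R_c)\to C.$$

*Proof.* Fix $0<\delta<1/2$.

For the upper bound, let $T$ contain a fixed grid so fine that $g_Y$ varies by at most $\delta$ between neighboring points. Let X compare $b$ with the point of $T$ nearest to $a$. By (3), the excess error is at most

$$\frac12\int\operatorname{dist}(a,T)^2g_X(a)\big(g_Y(a)+\delta\big)\,da.$$

Choose the remaining points by (6) and let $\delta\to0$. This gives $\limsup M^2(R_M-R_c)\le C$.

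Since $R_{\rm MIF}\le R_M$, it remains to bound from below the excess error of an arbitrary test $f(x,b)$ of rank at most $M$. By (3), this excess equals $\int e\,d\nu$, where now

$$e(x)=\int_0^1|b-a(x)|\,g_Y(b)\,|f-f_c|\,db .$$

Let $S=\{a\in[\delta,1-\delta]:g_Y(a)\ge\delta\}$. Choose $0<\rho<\delta$ so that $g_Y(b)\ge(1-\delta)g_Y(a)$ whenever $a\in S$ and $|b-a|\le\rho$. Let $U$ be the $\rho$-neighborhood of $S$, and put $\rho'=\rho\delta/\max g_Y<\rho$. Treating $|b-a|\le\rho$ and $|b-a|>\rho$ separately gives

$$|b-a|\,g_Y(b)\ge(1-\delta)\,g_Y(a)\min\{|b-a|,\rho'\},\qquad a\in S,\ b\in U. \tag{7}$$

When $a(x)\in S$, define $r(x)\ge0$ by

$$e(x)=\tfrac12(1-\delta)\,g_Y(a(x))\,r(x)^2 .$$

Consider the intervals $[a(x)-r(x),a(x)+r(x)]$ with $r(x)<\rho'$, and suppose that $M$ of them are disjoint. Call their centers $a_j=a(x_j)$. Choose $r(x_j)<r_j<\rho'$ so that the intervals $I_j=(a_j-r_j,a_j+r_j)$ remain disjoint, and set

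$$\omega_j(b)=1[b\in U]\min\{|b-a_j|/r_j,\,1\}.$$

For $j\ne k$ we have $\omega_k\le1=\omega_j$ on $I_k$. Each half of $I_j$ has $\omega_j$-integral $r_j/2$, while (7) gives

$$\int\omega_j\,\big|f(x_j,b)-1[b>a_j]\big|\,db\le\frac{r(x_j)^2}{2r_j}<\frac{r_j}2 .$$

Lemma II.2 now contradicts the rank bound.

Hence at most $M-1$ points meet all these intervals. Add a fixed grid with spacing at most $\rho'$, and call the union $T$. Then $r(x)\ge\operatorname{dist}(a(x),T)$ whenever $a(x)\in S$, so

$$R(f)-R_c\ge\frac{1-\delta}2\int_S\operatorname{dist}(a,T)^2g_X(a)g_Y(a)\,da .$$

The size of the grid depends on neither $M$ nor $f$. Applying (6) and then letting $\delta\to0$ completes the proof. ∎

### C. Example: a constant signal in Gaussian noise

Take equal priors and the model of [1], in which $x\sim\mathcal N(i,\sigma_x^2)$ and $y\sim\mathcal N(i,\sigma_y^2)$ under $H_i$. Both posterior densities are continuous on $[0,1]$. The substitution $z=\log(a/(1-a))$ gives

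$$(g_Xg_Y)^{1/3}da=\big(\tfrac12h_{\sigma_x}h_{\sigma_y}\big)^{1/3}dz,\qquad h_\sigma(z)=\frac{\sigma}{\sqrt{2\pi}}\,e^{-\sigma^2z^2/2-1/(8\sigma^2)} .$$

With $\Delta^2=\sigma_x^{-2}+\sigma_y^{-2}$, the Gaussian integral yields

$$C=\frac{\sqrt{6\pi}}{16}\,\frac{e^{-\Delta^2/8}}{\sigma_x^2\sigma_y^2\,\Delta^3}.$$

For $\sigma_x=\sigma_y=1$, this is about $0.0747$. The optimal excess error is asymptotic to $C/N^2$ for binary MIF and to $C\,4^{-N}$ for ternary MIF, for which $M=2^N-1$.

## V. Generalizations

### A. Sensors with memory

To measure the cost of forgetting, let each rule depend on all earlier messages. Put

$$L=1+\sum_{k:\ \text{Y acts at step }k}(q_k-1)\prod_{j<k}q_j .$$

The following count uses the simulation idea of [5, Sec. 6] and is included for comparison.

**Proposition V.1.** *Every $N$-step process with memory is dominated by an $L$-level tandem, and conversely.*

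*Proof.* Set $L_N=1$. For $k<N$, set $L_k=q_kL_{k+1}$ if Y acts at step $k$, and $L_k=1+q_k(L_{k+1}-1)$ otherwise. Then $L_1=L$.

Each history before step $k$ defines a rectangle. We show by backward induction that, on this rectangle, the rest of the process is dominated by an $L_k$-level tandem. This is clear for $k=N$. If Y acts, it can send $u_k$ together with the tandem message for that branch. If X acts, Lemma II.1 supplies at most $L_{k+1}-1$ thresholds for each of the $q_k$ branches, and Y quantizes using their union.

Conversely, an $L_k$-level staircase can be evaluated from step $k$ onward. If Y acts, it announces which block of $L_{k+1}$ consecutive levels contains its own. If X acts, it announces which block of $L_{k+1}-1$ consecutive thresholds contains its own, choosing arbitrarily if its decision is constant. Either announcement leaves an $L_{k+1}$-level staircase. ∎

**Corollary V.1.** *Every $N$-step process with memory and alphabet sizes $q_k$ is dominated by an $N$-step MIF process with alphabet sizes $q_k+1$.*

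*Proof.* We have $L\le\prod_{k<N}q_k$, and (1) with sizes $q_k+1$ gives at least this product. Apply Propositions V.1 and II.1(a). ∎

For $N\le3$ we have $L=M$, so MIF is then exactly equivalent to the $M$-level tandem for all alphabets. The four steps in Proposition III.1 are thus the fewest possible.

### B. Several peripheral sensors

The restriction to two sensors matters, because an additional sensor can serve as memory. Consider the five-step, one-bit process of [1, Sec. V-B] with two peripheral sensors. Let $y_2$ be uninformative, and let $y_1$ take three values with distinct, finite, positive likelihood ratios.

At step 2, sensor $\mathrm Y_1$ sends the first bit of $y_1$. At step 3, X broadcasts that bit. At step 4, $\mathrm Y_2$ repeats it while $\mathrm Y_1$ sends the second bit. The last messages determine $y_1$, so their KL distance strictly exceeds that of any one-way, one-bit scheme. Contrary to the statement at the end of [1, Sec. V-B], the absence of a KL gain therefore does not extend to multiple-step MIF with several peripheral sensors.

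## VI. Conclusion

Each step of one-bit memoryless interaction is worth exactly one quantization level in a one-way tandem. For general alphabets, the number $M$ in (1) determines the error exponents exactly and the error probability within a factor of two. For continuous posterior densities, it also determines the leading term of the gap to centralized detection. Exact equivalence can fail for nonbinary messages, and we do not know the best constants in place of $2$ and $7$ in (4).

## Appendix A: Proof of the Second Bound in Theorem III.2

Take $\omega=|b-a|$. The right side of (5) is then $R(f)-R_c$, so it suffices to rule out $7M-6$ disjoint interior intervals $\mathcal J_{x_j}$.

Suppose they exist. Enlarge them to disjoint open intervals $I_j$ as before, and let $K_j$ be the closed convex hull of $b(I_j)$. Each side of $\theta(x_j)$ in $I_j$ has positive weight, so $a_j=a(x_j)$ lies in the interior of $K_j$. Since $b$ is nondecreasing, the $K_j$ have disjoint interiors.

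Repeatedly select a shortest remaining $K_j$, and remove it together with up to three nearest remaining intervals on each side. At least $M$ selections are possible. Number the first $M$ in reverse order of selection. For $j<k$, three intervals at least as long as $K_k$ lie between $K_j$ and $K_k$. Thus

$$\operatorname{dist}(K_j,K_k)\ge3|K_k|,\qquad j<k. \tag{8}$$

We construct $\gamma_1,\dots,\gamma_M>0$ such that

$$\gamma_l|z-a_l|\le\gamma_j|z-a_j|\qquad\text{for all }j,l\text{ and }z\in K_l. \tag{9}$$

Start with $\gamma_1=1$, and assume (9) for indices below $k$. Put $d=|K_k|$ and

$$\gamma_k=\frac1d\min_{j<k,\ z\in K_k}\gamma_j|z-a_j| .$$

Since $|z-a_k|\le d$ on $K_k$, this gives (9) for $l=k$.

Let the minimum be attained at $(j,z_0)$, and take $z\in K_l$ with $l<k$. By (8), both $A=|z-a_k|/d$ and $B=|z_0-a_j|/d$ are at least $3$, so $A+B+1\le AB$. Hence

$$\gamma_l|z-a_l|\le\gamma_j|z-a_j|\le\gamma_jd\,(A+1+B)\le\gamma_jd\,AB=\gamma_k|z-a_k| .$$

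This completes the induction. By (9), Lemma II.2 applies with $\omega_j(t)=\gamma_j|b(t)-a_j|$ and $\phi_j=f(x_j,\cdot)$, contradicting the rank bound. ∎

## Appendix B: Proof of Proposition III.1

Let $x\in\{1,\dots,7\}$ and $y\in\{1,\dots,8\}$. For $0<\delta\le1/10$, put

$$\begin{aligned}
\xi&=(\delta^3,\ 1,\ 1,\ \delta^{-2},\ 1,\ \delta^{-2},\ \delta^{-1}),\\
\lambda&=(\tfrac32,\ \tfrac52,\ \tfrac72,\ 4+\delta^2,\ 4+3\delta^2,\ 5+\delta^2,\ 5+3\delta^2),\\
\eta&=(\delta^{-3},\ \delta^{-3},\ 1,\ 1,\ \delta^{-2},\ 1,\ \delta^{-2},\ \delta),\\
\ell&=(1,\ 2,\ 3,\ 4,\ 4+2\delta^2,\ 5,\ 5+2\delta^2,\ 6).
\end{aligned}$$

Define the distributions and priors by

$$p_0(y)=\frac{\eta_y}{Z_0},\quad p_1(y)=\frac{\eta_y\ell_y}{Z_1},\quad \pi_0p_0(x)=\kappa Z_0\xi_x\lambda_x,\quad \pi_1p_1(x)=\kappa Z_1\xi_x,$$

where $Z_0,Z_1,\kappa$ are normalizing constants. The centralized test is $1[y>x]$. Departing from it at $(x,y)$ costs $\kappa W_{xy}$, where $W_{xy}=\xi_x\eta_y|\ell_y-\lambda_x|$. Substitution shows that $W_{j,j}\ge\frac12$ and $W_{j,j+1}\ge\frac12$ for $j=1,\dots,7$.

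The eight values of $y$ occupy consecutive intervals of the $t$-axis. Their midpoints bound seven disjoint open intervals. A seven-level staircase has at most six interior thresholds, so one of these intervals, say the $j$th, contains none. When $x=j$, every available threshold misclassifies at least half of $\{y=j\}$ or half of $\{y=j+1\}$. By Lemma II.1,

$$R_7-R_c\ge\kappa/4 .$$

Now consider the following MIF process, with $u_3\in\{\mathsf A,\mathsf B,\mathsf C\}$. Sensor Y uses these rules:

| $y$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $u_1$ | 1 | 0 | 0 | 1 | 0 | 0 | 0 | 1 |
| $u_3$ if $u_2=0$ | B | B | C | A | A | A | A | C |
| $u_3$ if $u_2=1$ | C | B | B | B | B | C | A | A |

Sensor X uses these rules:

| $x$ | $u_2$ | Accept $H_1$ when | Decisions for $y=1,\dots,8$ |
|---|---|---|---|
| 1 | $1$ | $u_3=\mathsf B$ | 0 1 1 1 1 0 0 0 |
| 2 | $0$ | $u_3\ne\mathsf B$ | 0 0 1 1 1 1 1 1 |
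| 3 | $0$ | $u_3=\mathsf A$ | 0 0 0 1 1 1 1 0 |
| 4 | $u_1$ | $u_3=\mathsf A$ | 0 0 0 0 1 1 1 1 |
| 5 | $1-u_1$ | $u_3\ne\mathsf B$ | 0 0 0 1 0 1 1 1 |
| 6 | $1$ | $u_3=\mathsf A$ | 0 0 0 0 0 0 1 1 |
| 7 | $1-u_1$ | $u_3=\mathsf C$ | 0 0 0 0 0 1 0 1 |

The process differs from $1[y>x]$ only at $(1,6)$, $(1,7)$, $(1,8)$, $(3,8)$, $(5,4)$ and $(7,6)$. The corresponding weights sum to

$$9\delta+3\delta^2+\tfrac{11}2\delta^3+\tfrac92\delta^4<10\delta .$$

Therefore $R_{\rm MIF}-R_c<40\delta\,(R_7-R_c)$, and $\delta$ can be arbitrarily small. ∎
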